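# Derivative-free global optimization with convex constraints: affine-invariant bounds on the number of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonconvex function is to be minimized to accuracy $\varepsilon\le 1$ over a known convex body $L\subset\mathbb R^n$, and only function evaluations are counted. The second derivatives of the function are assumed to be bounded in the norm with unit ball $L-L$, which makes the problem affine invariant. If infeasible points may be evaluated, the worst-case number of evaluations is determined for every $L$ and $\varepsilon$, up to a factor $C^n$ with $C$ absolute. For $\varepsilon\le 1/n$ it is $(n\varepsilon)^{-n/2}\operatorname{vol}L/\operatorname{vol}\Delta$, where $\Delta$ is a feasible simplex of maximal volume. If only feasible points may be evaluated, the cost grows by a factor of at most $(Cn^{1/4})^n$, and the exponent $1/4$ is optimal. At fixed accuracy, the domains that escape the curse of dimensionality are characterized in both settings. With feasible evaluations, they are those approximable by polytopes with subexponentially many vertices. With unrestricted evaluations, they are those for which $L-L$ has no nearly spherical linear image of dimension proportional to $n$. For an explicit family of domains and small fixed accuracy, the first cost is exponential in $n$ and the second is polynomial.

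**Keywords** Derivative-free · Global optimization · Convex constraints · Affine invariance · Curse of dimensionality

## 1 Introduction

This paper studies how many evaluations of a possibly nonconvex function $f$ are needed to solve

$$
\text{minimize } f(x)\quad\text{with } x\in L, \tag{1}
$$

where $L\subset\mathbb R^n$, $n\ge2$, is a known compact convex set with nonempty interior. Evaluations of $f$ are expensive, and all other computation is treated as free.

Beyhaghi and Bewley [5] proposed a convergent method for (1). It starts from a feasible simplex of locally maximal volume, measures uncertainty through a Delaunay triangulation, and never evaluates $f$ outside $L$. They observed that its performance suffers from large aspect ratios, corners and high dimension. This raises two questions. Which features of the feasible domain are costly for *every* method? And what is lost by keeping all evaluations feasible?

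To separate the shape of $L$ from the choice of coordinates, we measure curvature along the chords of $L$. Let $D=L-L$, and let $\|\cdot\|$ be the norm with unit ball $D$. Let $\mathcal F$ be the class of continuously differentiable functions on $\mathbb R^n$ with

$$
|f(y)-f(x)-\nabla f(x)^T(y-x)|\le\|y-x\|^2\qquad\text{for all }x,y. \tag{2}
$$

For $f\in C^2$, this says that $|v^T\nabla^2f\,v|\le2$ for every chord vector $v\in D$. A constant $K$ on the right of (2) only replaces $\varepsilon$ by $\varepsilon/K$. Affine-invariant curvature bounds of this kind are standard in convex optimization [8, 13].

For $0<\varepsilon\le1$, let $N_{\rm rel}=N_{\rm rel}(L,\varepsilon)$ be the least $N$ for which some adaptive, randomized algorithm makes at most $N$ evaluations and, for every $f\in\mathcal F$, returns with probability at least $2/3$ a point $\hat x\in L$ with $f(\hat x)\le\min_Lf+\varepsilon$. Define $N_{\rm feas}\ge N_{\rm rel}$ in the same way, with evaluations restricted to $L$. In the terminology of [16], the constraints are relaxable in the first case and unrelaxable in the second.

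Three lines of earlier work are relevant. The first is worst-case complexity. On a cube, the order $\varepsilon^{-n/2}$ is classical, as is the link between optimization and uniform approximation [17, 19]; see [15] for the effect of randomization. Applying Euclidean covering arguments to (2) in the best coordinates leaves a gap of order $n^{n/2}$ between the upper and lower bounds.

The second line concerns the simplex, on which regular grids give polynomial-time approximation schemes for polynomials of fixed degree and for certain other functions [6, 9, 10]. These results show that some domains avoid exponential cost, but do not characterize such domains.

The third line gives guarantees of other types: instance-dependent bounds for Lipschitz functions [2, 21], and bounds for finding stationary points with feasible evaluations [12].

Below, $c$ and $C$ denote positive absolute constants which may change from line to line, and $A\approx B$ means $C^{-n}\le A/B\le C^n$. The following results are proved for the class $\mathcal F$.

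- **Cost with relaxable constraints (Theorem 1).** For every $L$ and $\varepsilon\le1$, $N_{\rm rel}$ is within a factor $C^n$ of an explicit Euclidean covering number. If $\Delta\subset L$ is a simplex of maximal volume, then
$$
N_{\rm rel}\approx\frac{\operatorname{vol}L}{\operatorname{vol}\Delta}\,(n\varepsilon)^{-n/2}\qquad\text{for }\varepsilon\le1/n. \tag{3}
$$
- **Price of feasibility (Theorems 2 and 5).** Always $N_{\rm feas}\le(Cn^{1/4})^nN_{\rm rel}$, and a ratio of $(cn^{1/4})^n$ occurs at $\varepsilon=1/n$. For $\varepsilon\le n^{-n}$, formula (3) also holds for $N_{\rm feas}$.
- **Tractable domains (Theorems 3 and 4).** At fixed accuracy, geometric conditions are given that are necessary and sufficient for $N_{\rm feas}$ to be polynomial or subexponential, and for $N_{\rm rel}$ to be quasi-polynomial or subexponential. At small fixed accuracy, $N_{\rm rel}$ can be polynomial while $N_{\rm feas}$ is exponential (Theorem 5).

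All the upper bounds are attained by deterministic, nonadaptive algorithms.

Section 2 sets up the geometry of the domain. Section 3 describes the algorithm, and Sect. 4 proves the bounds. Section 5 applies them to several feasible domains, and Sect. 6 concludes.

## 2 Initialization

The classical facts from convex geometry used in this paper can be found in [1].

**Definition 1** The *enclosing ellipsoid* $E$ is the ellipsoid of least volume containing $D$. The *covering number* $M(r)$ is the least number of sets $x+rE$, with $x\in L$, that cover $L$.

Throughout Sects. 2–4, coordinates are chosen so that $E$ is the unit ball of the Euclidean norm $|\cdot|$, and the centroid of $L$ is the origin. Then $L\subset D\subset(n+1)L$. By John's theorem,

$$
|v|\le\|v\|\le\sqrt n\,|v|, \tag{4}
$$

and there are vectors $v_i$ with $|v_i|=\|v_i\|=1$ and weights $c_i>0$ such that

$$
\sum_i c_iv_iv_i^T=I,\qquad\sum_ic_i=n. \tag{5}
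$$

A comparison of volumes gives

$$
M(r/a)\le(1+2a)^nM(r)\qquad(a\ge1). \tag{6}
$$

The first lemma is a known consequence of spectral sparsification; compare [3].

**Lemma 1** *There is a set $U\subset D$ of at most $8n$ points with $E\subset3\sqrt n\operatorname{conv}U$.*

*Proof* By the theorem of Batson, Spielman and Srivastava [4], any decomposition (5) admits weights $s_i\ge0$, at most $4n$ of them nonzero, with $I\preceq\sum s_iv_iv_i^T\preceq9I$. Taking traces gives $\sum s_i\le9n$. Let $U=\{\pm v_i:s_i>0\}$. For every unit vector $a$,

$$
1\le\sum_i s_i(a^Tv_i)^2\le9n\max_{v\in U}(a^Tv)^2 .
$$

Comparing support functions proves the inclusion. □

**Lemma 2** *If $r\le n^{-1/2}$, then $M(r)\approx(nr^2)^{-n/2}\operatorname{vol}L/\operatorname{vol}\Delta$.*

*Proof* Clearly $M(r)\ge\operatorname{vol}L/\operatorname{vol}(rE)$. A packing argument gives $M(r)\le\operatorname{vol}(L+\frac r2E)/\operatorname{vol}(\frac r2E)$. By (4), $L+\frac r2E\subset\frac32D$, and the Rogers–Shephard inequality gives $\operatorname{vol}D\le4^n\operatorname{vol}L$. Hence $M(r)\approx\operatorname{vol}L/\operatorname{vol}(rE)$. Since $\operatorname{vol}E\approx n^{-n/2}$, it remains to show that $\operatorname{vol}\Delta\approx1/n!$.The edges of $\Delta$ lie in $E$, so $\operatorname{vol}\Delta\le1/n!$ by Hadamard's inequality. Conversely, apply the Cauchy–Binet formula to (5). The products of $n$ distinct weights sum to at most $n^n/n!\le e^n$, so some $n$ of the $v_i$ have determinant at least $e^{-n/2}$ in absolute value. Write each of them as a difference of two points of $L$ and expand. Some $n$ points of $L$ then have determinant at least $2^{-n}e^{-n/2}$ in absolute value. With the origin, they span a simplex of the required volume. □

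A Hessian permitted by (2) can have an eigenvalue of order $n$. The next lemma shows that most of its eigenvalues are $O(\sqrt n)$.

**Lemma 3** *If $H$ is symmetric and $|v^THv|\le2\|v\|^2$ for all $v$, then its Frobenius norm satisfies $\|H\|_F\le4n$.*

*Proof* By polarization, $|v_i^THv_j|\le4$. By (5), $\|H\|_F^2=\sum_{i,j}c_ic_j(v_i^THv_j)^2\le16n^2$. □

## 3 Description of the optimization algorithm

As in [5], the algorithm relies on an interpolant and on an uncertainty function that depends only on the positions of the datapoints.

**Definition 2** A *design* is a finite set $S\subset\mathbb R^n$. Its *uncertainty function* is

$$
e_S(x)=\sup\{|u(x)|:u\in\mathcal F,\ u=0\text{ on }S\}.
$$

**Algorithm 1**

0. Choose a design $S$ with $e_S\le\varepsilon/4$ on $L$.
1. Evaluate $f$ at the points of $S$.
2. Choose any $p\in\mathcal F$ that agrees with $f$ on $S$.
3. Return a minimizer of $p$ over $L$.

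The function $(f-p)/2$ belongs to $\mathcal F$ and vanishes on $S$. Hence $|f-p|\le\varepsilon/2$ on $L$, and the returned point is $\varepsilon$-optimal. Thus $N_{\rm rel}\le|S|$, and $N_{\rm feas}\le|S|$ if $S\subset L$. Two kinds of design are used in step 0.

**Definition 3** For a finite set $W$ and an integer $m\ge1$, the *averaged design* $W^{(m)}$ consists of all averages of $m$ points of $W$, with repetitions allowed. Its size is at most $\min\{|W|^m,\binom{|W|+m}{m}\}$.

**Definition 4** Let $\Pi$ be the Euclidean nearest-point map onto $L$, and let $G$ be a standard Gaussian vector. For $h>0$, the *smoothed projection* is

$$
\pi(z)=\mathbb E\,\Pi(z+hG)\in L .
$$

A *projected grid* is the image under $\pi$ of a finite subset of $h\mathbb Z^n$.

Let $Y$ be the continuous map that is affine in each coordinate on every cell of $h\mathbb Z^n$, and agrees with $\pi$ at the grid points. Equivalently, $Y(z)=\mathbb E\,\pi(Z)$, where $Z$ is obtained by rounding each coordinate of $z$ independently to an adjacent multiple of $h$, with $\mathbb EZ=z$. In particular, $Y$ takes values in $L$.

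## 4 Complexity analysis

### 4.1 Bounds on the uncertainty

The first estimate is the sampling argument behind Maurey's lemma [20] and Bernstein approximation on the simplex [9]. The case $m=1$ corresponds to identity (28) of [5].

**Lemma 4** *If $x\in\operatorname{conv}W$, then $e_{W^{(m)}}(x)\le\max_{w\in W}\|w-x\|^2/m$.*

*Proof* Let $Z_1,\dots,Z_m$ be independent random points of $W$ with mean $x$, and put $X_j=x+\frac1m\sum_{l\le j}(Z_l-x)$. For $u\in\mathcal F$, apply (2) at $X_{j-1}$. The linear term has mean zero, so

$$
|\mathbb Eu(X_j)-\mathbb Eu(X_{j-1})|\le\max_{w\in W}\|w-x\|^2/m^2 .
$$

Sum over $j$, and note that $X_0=x$ and $X_m\in W^{(m)}$. □

The second estimate passes from a dense subset of $L$ to all of $L$, whatever the shape of the boundary.

**Lemma 5** *Let $0<\delta\le1/8$, and let $A\subset L$ satisfy $L\subset A+\delta D$. If $e_S\le\eta$ on $A$, then $e_S\le2\eta+34\delta^2$ on $L$.*

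*Proof* Let $u\in\mathcal F$ vanish on $S$, and put $\mu=\max_L|u|$ and $s=8\delta$. For $y,a\in L$, apply (2) to the feasible points $y$ and $y+s(a-y)$. This gives $|\nabla u(y)^T(a-y)|\le2\mu/s+s$, and therefore

$$
|\nabla u(y)^Tv|\le4\mu/s+2s\qquad(v\in D).
$$

Given $x\in L$, choose $y\in A$ with $\|x-y\|\le\delta$. Then

$$
|u(x)|\le\eta+\delta(4\mu/s+2s)+\delta^2=\eta+\mu/2+17\delta^2 .
$$

Maximizing over $x$ proves the claim. □

The next two lemmas concern projected grids. The first shows that the uncertainty is small on the image of $Y$, and the second that this image is dense.

**Lemma 6** *If $S$ contains $\pi(z')$ for every vertex $z'$ of a grid cell, then $e_S(Y(z))\le2n^{3/2}h^2$ for every $z$ in that cell.*

*Proof* We first bound the Jacobian $J(z)$ of $Y$ on the cell. Fix a vertex $z'$, and let $s_je_j$, with $s_j=\pm1$, be the edge directions pointing into the cell. For a unit vector $a$, put $g=a^T\Pi(z'+hG)$. Since $\Pi$ is 1-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}g\le h^2$. Shifting the Gaussian density gives

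$$
a^T\big(\pi(z'+hs_je_j)-\pi(z')\big)=\mathbb E[g\,\zeta_j],\qquad\zeta_j=\exp(s_jG_j-\tfrac12)-1 .
$$

The $\zeta_j$ are independent, with mean zero and variance $e-1$. By Bessel's inequality, $\sum_j(\mathbb E[g\zeta_j])^2\le(e-1)h^2$. Thus $|J(z')^Ta|^2\le2$. The matrix $J(z)$ is affine in each coordinate of $z$, so it is a convex combination of its values at the vertices. Hence $\|J(z)\|_{\rm op}^2\le2$ throughout the cell.

Now let $u\in\mathcal F\cap C^2$ and $w=u\circ Y$. Since $\partial_j^2Y=0$, the derivative $\partial_j^2w$ is the $j$th diagonal entry of $J^T\nabla^2u\,J$. By Lemma 3,

$$
\sum_{j=1}^n(\partial_j^2w)^2\le(8n)^2 . \tag{7}
$$

Identify the cell with $[0,h]^n$, put $Q(z)=\sum_jz_j(h-z_j)$, and fix $\lambda>4nh$. Suppose that $w-\lambda\sqrt Q$ attains its maximum over the cell in the relative interior of a face of dimension $k\ge1$. At that point $0<Q\le kh^2/4$. For each of the $k$ free coordinates,

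$$
\partial_j^2w\le\lambda\,\partial_j^2\sqrt Q\le-\frac{\lambda}{\sqrt Q}\le-\frac{2\lambda}{h\sqrt k}.
$$

The left side of (7) is then at least $4\lambda^2/h^2>(8n)^2$, a contradiction. So the maximum is attained at a vertex, where $Q=0$. Since $\sqrt Q\le h\sqrt n/2$, letting $\lambda\downarrow4nh$ gives

$$
u(Y(z))\le\max_{z'}u(\pi(z'))+2n^{3/2}h^2,
$$

where $z'$ ranges over the vertices. Mollification preserves $\mathcal F$, so this inequality holds for every $u\in\mathcal F$. Apply it to $u$ and $-u$. □

**Lemma 7** *For every $x\in L$ and $t>0$, there is a point $z$ with $|z-x|\le t$ and $\|Y(z)-x\|\le n^{3/2}h^2/t$.*

*Proof* Write $Y(z)=\mathbb E\,\Pi(z+\xi)$, where $\xi=Z-z+hG$ and $\mathbb E|\xi|^2\le\frac54nh^2$. The point $y=\Pi(z+\xi)$ satisfies $(y-x)^T(z+\xi-y)\ge0$. Therefore

$$
(y-x)^T(z-x)\ge|y-x|^2-|y-x|\,|\xi|\ge-|\xi|^2/4 .
$$

Taking expectations gives $(Y(z)-x)^T(z-x)\ge-\frac5{16}nh^2$. Hence the continuous vector field

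$$
F(z)=Y(z)-x+\frac{nh^2}{t^2}(z-x)
$$

satisfies $F(z)^T(z-x)>0$ on the sphere $|z-x|=t$. By Brouwer's theorem, $F$ has a zero in the ball. At this zero, $|Y(z)-x|\le nh^2/t$, and (4) completes the proof. □

### 4.2 Hidden minima

The lower bounds use the standard device of hiding a well from the algorithm.

**Lemma 8** *Let $u$ be a random element of a finite subset of $\mathcal F$, each member of which has $\min_Lu<-\varepsilon$. If $\Pr[u(x)\ne0]\le\theta$ for all $x\in\mathbb R^n$, then $N_{\rm rel}\ge1/(3\theta)$. If this holds for all $x\in L$, then $N_{\rm feas}\ge1/(3\theta)$.*

*Proof* Any successful algorithm has $N\ge1$, because a steep linear function and its negative have disjoint sets of $\varepsilon$-optimal points. Fix the random choices of the algorithm and run it on the zero function. It produces at most $N$ evaluation points and one output. If $u$ vanishes at all of these, the algorithm behaves identically on $u$ and fails. Thus $2/3\le(N+1)\theta\le2N\theta$. □

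**Lemma 9** *Let $\Phi\ge0$ be a $C^2$ function with $|v^T\nabla^2\Phi\,v|\le2A\|v\|^2$ everywhere, where $A>0$. For every $b>0$, the function $u=-(b-\Phi)_+^2/(4Ab)$ belongs to $\mathcal F$.*

*Proof* Restrict to a line whose direction has $\|v\|=1$. The inequality $0\le\Phi+\Phi'\tau+A\tau^2$ for all $\tau$ gives $\Phi'^2\le4A\Phi$. The derivative $u'$ is locally Lipschitz, and it vanishes where $\Phi\ge b$. Where $\Phi<b$,

$$
|u''|\le\frac{4A\Phi+2A(b-\Phi)}{2Ab}\le2 .
$$

So $|u''|\le2$ almost everywhere on the line, and (2) follows. □

The last lemma combines the minimax theorem with $\varepsilon$-nets, as in [7].

**Lemma 10** *Let $K\subset\mathbb R^n$ be nonempty and compact, let $\mathcal H$ be a family of closed halfspaces, and let $0<\theta\le1/2$. At least one of the following holds.*

(a) *Some $S\subset K$ with $|S|\le Cn\theta^{-1}\log\theta^{-1}$ meets every member of $\mathcal H$.*

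(b) *There is a finitely supported distribution on $\mathcal H$ with $\Pr[x\in H]\le\theta$ for every $x\in K$.*

*Proof* Suppose that (b) fails, and take a finite subfamily of $\mathcal H$. The points of $K$ have finitely many membership patterns in it. By the minimax theorem, some finitely supported probability measure on $K$ gives each halfspace of the subfamily measure at least $\theta$.

The $\varepsilon$-net theorem [11, 14] states that the support of such a measure contains a set of $s\le Cn\theta^{-1}\log\theta^{-1}$ points meeting every halfspace of measure at least $\theta$. The $s$-tuples that meet a given closed halfspace form a closed subset of the compact set $K^s$. Hence one tuple meets all members of $\mathcal H$. □

### 4.3 Bounds for all accuracies

**Theorem 1** *For every $L$, every $0<\varepsilon\le1$ and every integer $m\ge1$,*

$$
\tfrac13M(6\sqrt\varepsilon)\le N_{\rm rel}\le\binom{8n+m}{m}\,M\!\left(\tfrac1{12}\sqrt{m\varepsilon/n}\right). \tag{8}
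$$

*In particular, $N_{\rm rel}\approx M(\sqrt\varepsilon)$, and (3) holds.*

*Proof* Take a maximal set of points $x_i\in L$ at mutual Euclidean distances greater than $6\sqrt\varepsilon$. It has at least $M(6\sqrt\varepsilon)$ elements. By (4), Lemma 9 applies to $\Phi=|x-x_i|^2$ with $A=1$ and $b=9\varepsilon$. The resulting wells have disjoint supports and depth $9\varepsilon/4$. Choosing one uniformly at random in Lemma 8 gives the lower bound.

For the upper bound, put $\rho=\frac1{12}\sqrt{m\varepsilon/n}$, and cover $L$ by $M(\rho)$ balls $y+\rho E$. For each center, let $W_y=y+3\sqrt n\rho\,U$, with $U$ as in Lemma 1. The set $\operatorname{conv}W_y$ contains the ball and has $\|\cdot\|$-diameter at most $6\sqrt n\rho$. By Lemma 4, the union $S$ of the designs $W_y^{(m)}$ has $e_S\le36n\rho^2/m=\varepsilon/4$ on $L$.

The last assertions follow from the case $m=n$, together with (6) and Lemma 2. □

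**Theorem 2** *For every $L$ and $0<\varepsilon\le1$,*

$$
N_{\rm feas}\le(Cn^{1/4})^nM(\sqrt\varepsilon), \tag{9}
$$

$$
N_{\rm feas}\le C^n\big[M(\sqrt\varepsilon)+\varepsilon^{-(n-1)/2}\big]. \tag{10}
$$

*Consequently $N_{\rm feas}\le(Cn^{1/4})^nN_{\rm rel}$, and $N_{\rm feas}\approx N_{\rm rel}$ for $\varepsilon\le n^{-n}$.*

*Proof* To prove (9), put $t=\sqrt\varepsilon/13$ and $h=tn^{-3/4}$, so that $n^{3/2}h^2=t^2$. Let

$$
S=\pi\big(h\mathbb Z^n\cap(L+2tE)\big)\subset L,\qquad A=Y(L+tE).
$$

Since $h\sqrt n\le t$, every cell that meets $L+tE$ has all its vertices in $L+2tE$. Lemma 6 gives $e_S\le2t^2$ on $A$, and Lemma 7 gives $L\subset A+tD$. By Lemma 5, $e_S\le38t^2<\varepsilon/4$ on $L$.

The cubes of side $h$ centered at the grid points used lie in $L+3tE$. This set is covered by $M(\sqrt\varepsilon)$ balls of radius $16t$. Therefore

$$
|S|\le M(\sqrt\varepsilon)\,(16t/h)^n\operatorname{vol}E\le(Cn^{1/4})^nM(\sqrt\varepsilon).
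$$

To prove (10), put $\rho=\sqrt\varepsilon/24$ and cover $L$ by $M(\rho)$ balls $y+\rho E$. Retain the centers with $y+3\sqrt n\rho D\subset L$. Their designs $W_y^{(n)}$, defined as in the proof of Theorem 1, are feasible. They contain at most $C^nM(\sqrt\varepsilon)$ points in total, and give uncertainty at most $36\rho^2$ on the retained balls.

Let $B$ be the part of $L$ outside the retained balls. Add to the design a maximal subset $B'\subset B$ with mutual $\|\cdot\|$-distances greater than $\rho$. Lemma 5 then bounds the uncertainty on $L$ by $106\rho^2<\varepsilon/4$.

It remains to count $B'$. The sets $x+\frac\rho2D$, $x\in B'$, are disjoint. Put $a=4(n+1)\sqrt n\rho$.

If $a>1/2$, packing gives $|B'|\le(3/\rho)^n\le2a(3/\rho)^n$. Suppose now that $a\le1/2$. By (4), every $x\in B$ satisfies $x+4\sqrt n\rho D\not\subset L$. Since $D\subset(n+1)L$, it follows that $x\notin(1-a)L$. As $\frac\rho2D\subset aL$, the disjoint sets lie in $(1+a)L\setminus(1-2a)L$. This shell has volume at most $3an2^n\operatorname{vol}L$, so $|B'|\le3an(4/\rho)^n$. In both cases $|B'|\le C^n\varepsilon^{-(n-1)/2}$, which proves (10).

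Finally, $\varepsilon^{-(n-1)/2}\le(n\varepsilon)^{-n/2}$ when $\varepsilon\le n^{-n}$. The consequences therefore follow from Theorem 1. □

### 4.4 Bounds for fixed accuracy

When $\varepsilon$ is fixed and $n$ grows, a factor $C^n$ is too coarse. The following three quantities describe this regime.

**Definition 5**

- $V(\delta)$ is the least size of a set $W\subset L$ with $L\subset\operatorname{conv}W+\delta D$.
- $d(L)$ is the largest $k$ for which some linear map $T:\mathbb R^n\to\mathbb R^k$ satisfies $\frac12B_2^k\subset TD\subset B_2^k$. Here $B_2^k$ is the Euclidean unit ball.
- $\kappa(L)$ is the least positive integer $k$ for which some $W\subset D$ with $|W|\le e^k$ satisfies $D\subset\sqrt k\operatorname{conv}W$.

A linear functional $\phi$ is called *normalized* if $\max_D\phi=1$.

**Theorem 3** *For every $L$ and $0<\varepsilon\le1$, with $N=N_{\rm feas}$,*

$$
V(2\sqrt\varepsilon)\le Cn\,N\log(4N),\qquad N\le V(\sqrt\varepsilon/17)^{\lceil16/\varepsilon\rceil}.
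$$

*Proof* For the second inequality, take $W$ as in the definition of $V(\sqrt\varepsilon/17)$, and let $m=\lceil16/\varepsilon\rceil$. By Lemma 4, the feasible design $W^{(m)}$ has uncertainty at most $\varepsilon/16$ on $\operatorname{conv}W$. By Lemma 5, its uncertainty on $L$ is at most $\varepsilon/8+34\varepsilon/289<\varepsilon/4$.

For the first inequality, associate with each normalized $\phi$ the function

$$
u_\phi(x)=-\big(\phi(x)-\max_L\phi+2\sqrt\varepsilon\big)_+^2 . \tag{11}
$$

It belongs to $\mathcal F$, has minimum $-4\varepsilon$ on $L$, and vanishes outside the halfspace $\{\phi\ge\max_L\phi-2\sqrt\varepsilon\}$. Apply Lemma 10 to these halfspaces, with $K=L$ and $\theta=1/(4N)$. Alternative (b) contradicts Lemma 8, so (a) holds. Comparing support functions gives $L\subset\operatorname{conv}S+2\sqrt\varepsilon D$. □

The wells (11) have unbounded support, so infeasible evaluations can detect them. The lower bound in the second half of the next theorem confines such wells with a cutoff. The cutoff is a soft maximum, in the style of [18], and the use of smooth bumps to detect the geometry of a norm is a familiar idea in Banach space theory.

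**Theorem 4** *For every $L$ and $0<\varepsilon\le10^{-3}$, with $N=N_{\rm rel}$, $d=d(L)$ and $\kappa=\kappa(L)$,*

$$
\frac d8-\log3\le\log N\le C\sqrt{nd}\,\Big(\log\frac{2n}d+\frac1\varepsilon\Big), \tag{12}
$$

$$
c\,\kappa\le\log(n+N)\le C\kappa^2/\varepsilon . \tag{13}
$$

*Proof* *Lower bound in (12).* Take $T$ as in the definition of $d$, so that $|Tv|\le\|v\|$. Choose a maximal set of $q$ points $x_i\in L$ whose images are at mutual distances greater than $6\sqrt\varepsilon$. As in Theorem 1, the wells built from $\Phi=|T(x-x_i)|^2$ give $N\ge q/3$.

The set $TD=TL-TL$ is covered by $q^2$ balls of radius $12\sqrt\varepsilon$, and it contains $\frac12B_2^d$. Hence $q^2\ge(24\sqrt\varepsilon)^{-d}\ge e^{d/4}$.

*Upper bound in (12).* Let $\omega=\mathbb E\max_{v\in D}G^Tv$. Two classical results are used [1]. Since $D\subset E$, Milman's version of Dvoretzky's theorem gives an orthogonal projection of $D$, of dimension $\lfloor c\omega^2\rfloor$, that is within a factor 2 of a ball. As $d\ge1$, this yields $\omega^2\le Cd$. Sudakov's inequality states that a $\rho$-separated subset of $D$ has at most $\exp(C\omega^2/\rho^2)$ points. Thus $\log M(\rho)\le Cd/\rho^2$. Now use (8) with $m=\lceil\sqrt{nd}\,\rceil$ and $\binom{8n+m}{m}\le(9en/m)^m$.

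*Upper bound in (13).* Take $W$ as in the definition of $\kappa$. Then $L\subset\operatorname{conv}(\sqrt\kappa\,W)$, and this hull has $\|\cdot\|$-diameter at most $2\sqrt\kappa$. Lemma 4 with $m=\lceil16\kappa/\varepsilon\rceil$ gives $N\le e^{\kappa m}$. Also $n\le|W|\le e^\kappa$.

*Lower bound in (13).* Put

$$
\beta=100\log(4N)\ge138,\qquad\theta=e^{-\beta}/(2\beta).
$$

Apply Lemma 10 with $K=D$ to the halfspaces $\{\phi\ge\beta^{-1/2}\}$, for normalized $\phi$. If (a) holds, then $D\subset\sqrt\beta\operatorname{conv}S$ with $|S|\le Cne^{2\beta}$. This gives $\kappa\le C\log(n+N)$, as required. We show that (b) is impossible.

Suppose that (b) holds. Since $D$ is symmetric, there is a finitely supported random normalized functional $\phi$ with

$$
\Pr\big[|\phi(v)|\ge\beta^{-1/2}\big]\le e^{-\beta}/\beta\qquad(v\in D). \tag{14}
$$

Let $\sigma(t)=t^2/(1+t^2)$. This function satisfies $0\le\sigma\le\min\{1,t^2\}$, $\sigma'^2\le1/2$ and $|\sigma''|\le2$. Define

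$$
\Psi(x)=\beta^{-1}\log\mathbb E\exp\big(\beta\,\sigma(\phi(x))\big)\ge0 .
$$

Let $\mathbb E_x$ and $\operatorname{Var}_x$ refer to the distribution of $\phi$ reweighted in proportion to $\exp(\beta\sigma(\phi(x)))$. Its density relative to the original distribution is at most $e^\beta$. So (14) gives $\mathbb E_x\phi(v)^2\le2/\beta$ for all $v\in D$ and all $x\in\mathbb R^n$. Differentiation gives

$$
v^T\nabla^2\Psi(x)\,v=\mathbb E_x\big[\sigma''(\phi(x))\phi(v)^2\big]+\beta\operatorname{Var}_x\big[\sigma'(\phi(x))\phi(v)\big].
$$

For $v\in D$, the right side is at most $(2+\beta/2)(2/\beta)\le2$ in absolute value. Moreover, for $x\in D$, (14) gives

$$
\Psi(x)\le\beta^{-1}\log(e+1/\beta)\le1/50 . \tag{15}
$$

Since $L$ has width 1 with respect to $\phi$, there is a point $x_\phi\in L$ with $|\phi(x_\phi)|\ge1/2$. Apply Lemma 9 to

$$
\Phi_\phi(x)=\Psi(x)+\phi(x-x_\phi)^2,\qquad A=2,\qquad b=1/25 .
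$$

By (15), the resulting well $w_\phi\in\mathcal F$ satisfies $w_\phi(x_\phi)\le-1/800<-\varepsilon$.

Now fix any $x\in\mathbb R^n$. If $\Psi(x)\ge1/25$, then every well vanishes at $x$. Otherwise, $w_\phi(x)\ne0$ implies $|\phi(x-x_\phi)|<1/5$, and hence $|\phi(x)|>1/4$. Since $\sigma(1/4)=1/17$, Markov's inequality gives

$$
\Pr[w_\phi(x)\ne0]\le e^{\beta(1/25-1/17)}\le e^{-\beta/100}=\frac1{4N}.
$$

This contradicts Lemma 8. □

Theorems 3 and 4 immediately give the following criteria.

**Corollary 1** *Let $L_n\subset\mathbb R^n$ be a sequence of convex bodies.*

1. *$N_{\rm feas}$ is polynomial in $n$ for every fixed $\varepsilon$ if and only if $V(\delta)$ is polynomial in $n$ for every fixed $\delta>0$. The same holds with "$e^{o(n)}$" in place of "polynomial in $n$".*
2. *$N_{\rm rel}=e^{o(n)}$ for every fixed $\varepsilon$ if and only if $d(L_n)=o(n)$.*
3. *$N_{\rm rel}\le\exp((\log n)^{O(1)})$ for every fixed $\varepsilon$ if and only if $\kappa(L_n)\le(\log n)^{O(1)}$.*

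## 5 Results

In this section, the bounds are applied to three kinds of feasible domain, each written in its natural coordinates.

### 5.1 Boxes, ellipsoids and simplices

For any $L$, take a maximal $(\sqrt\varepsilon/12)$-separated subset in the norm $\|\cdot\|$. By Lemma 5 it is a valid feasible design, so $N_{\rm feas}\le(36/\sqrt\varepsilon)^n$.

For a box or an ellipsoid, $\operatorname{vol}L\approx\operatorname{vol}E$. Theorem 1 then gives $N_{\rm rel}\approx N_{\rm feas}\approx\varepsilon^{-n/2}$. These domains are therefore the hardest, up to a factor $C^n$, whatever their aspect ratio.

For a simplex, Lemma 4 gives $N_{\rm feas}\le\binom{n+1+m}{m}$ with $m=\lceil4/\varepsilon\rceil$. Combined with (3), this yields $N_{\rm rel}\approx N_{\rm feas}\approx(n\varepsilon)^{-n/2}$ for $\varepsilon\le1/n$. In this range the simplex is the easiest domain, up to a factor $C^n$.

### 5.2 A linear matrix inequality

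Constraints of this type were left for future work in [5]. Let $L$ be the set of positive semidefinite $q\times q$ matrices of trace one, with $q\ge2$. Its dimension is $n=q(q+1)/2-1$.

For unit vectors $a,b$, we have $\|aa^T-bb^T\|\le|a-b|$. A net on the sphere therefore gives $V(\delta)\le(3/\delta)^q$ for $\delta\le1$. The map that extracts the off-diagonal entries of the first column sends $D$ onto $B_2^{q-1}$, so $d(L)\ge q-1$. By Theorems 3 and 4, for $\varepsilon\le10^{-3}$,

$$
c\sqrt n-\log3\le\log N_{\rm rel}\le\log N_{\rm feas}\le\frac{C\sqrt n}{\varepsilon}\log\frac1\varepsilon .
$$

Thus the cost at fixed accuracy grows exponentially in $\sqrt n$, and not in $n$.

### 5.3 A domain on which feasibility is expensive

Let $B_1^n$ be the cross-polytope, and let $L=B_1^n+n^{-1/2}B_2^n$. This is a cross-polytope with rounded corners, and $B_1^n\subset L\subset2B_1^n$.

**Theorem 5** *For this domain and $0<\varepsilon\le1$,*

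$$
N_{\rm rel}\le\binom{2n+\lceil9/\varepsilon\rceil}{2n},\qquad N_{\rm feas}\ge(c/\varepsilon)^{(n-1)/4}.
$$

*For small fixed $\varepsilon$, the first number is polynomial in $n$ and the second is exponential. At $\varepsilon=1/n$, $N_{\rm feas}/N_{\rm rel}\ge(cn^{1/4})^n$.*

*Proof* Here $D=2L$. The $2n$ points $\pm2e_i$ belong to $D$, and their hull contains $L$. Each is within $\|\cdot\|$-distance $3/2$ of every point of $L$. Lemma 4 with $m=\lceil9/\varepsilon\rceil$ gives the first bound.

For the second, let $\Theta$ be the set of unit vectors $a$ with $|a|_\infty\le2/\sqrt n$. For $a\in\Theta$,

$$
\max_{x\in L}a^Tx=|a|_\infty+n^{-1/2},\qquad\max_{v\in D}a^Tv\le6/\sqrt n .
$$

Let $u_a$ be the well (11) for the normalized positive multiple of $a^Tx$. Write $x\in L$ as $x=y+b/\sqrt n$, with $y\in B_1^n$ and $|b|\le1$. If $u_a(x)\ne0$, then $a^Tb>1-12\sqrt\varepsilon$, and so $|a-b|<5\varepsilon^{1/4}$. Hence directions at mutual distances at least $r=10\varepsilon^{1/4}$ give wells that are never simultaneously nonzero at a point of $L$.

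If $r>1$, the claimed bound follows from $N_{\rm feas}\ge1$, for small enough $c$. Otherwise, take a maximal $r$-separated subset of $\Theta$. The cube $[\frac1{2\sqrt n},\frac1{\sqrt n}]^n$ lies in the unit ball, and the direction of each of its points belongs to $\Theta$. The cube is therefore covered by cylinders of height 1 and radius $r$ around the chosen directions. Their number is at least

$$
\frac{(2\sqrt n)^{-n}}{r^{n-1}\operatorname{vol}B_2^{n-1}}\ge(c/r)^{n-1}.
$$

Lemma 8 gives the second bound. At $\varepsilon=1/n$, the first bound is at most $2^{11n}$, and the estimate for the ratio follows. □

Together, Theorems 2 and 5 show that

$$
\sup_{L,\ 0<\varepsilon\le1}\ \frac{N_{\rm feas}(L,\varepsilon)}{N_{\rm rel}(L,\varepsilon)}\approx n^{n/4}.
$$

## 6 Conclusions

Under the affine-invariant curvature bound (2), the aspect ratio of the feasible domain has no effect on the number of evaluations required. With relaxable constraints, this number is within a factor $C^n$ of a covering number. At high accuracy it is set by the fraction of the domain that the largest feasible simplex fills. Keeping every evaluation feasible costs at most a further factor $(Cn^{1/4})^n$, and this exponent cannot be improved. At fixed accuracy, the two settings have different criteria for escaping the curse of dimensionality.

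Three matters are not settled here. First, for an individual domain and $\varepsilon>n^{-n}$, Theorem 2 locates $N_{\rm feas}$ only within the factor $(Cn^{1/4})^n$. Second, the bounds (12) and (13) give exact criteria for subexponential and quasi-polynomial cost, but do not determine $\log N_{\rm rel}$ to within a constant factor. Third, only evaluations have been counted, and no claim is made that the designs or the interpolant can be computed efficiently.

## References

1. Artstein-Avidan, S., Giannopoulos, A., Milman, V.D.: *Asymptotic Geometric Analysis, Part I*. American Mathematical Society, Providence (2015)
2. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Adv. Neural Inf. Process. Syst.* **34** (2021)
3. Barvinok, A.: Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.* **2014**, 4341–4356 (2014)
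4. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**, 1704–1721 (2012)
5. Beyhaghi, P., Bewley, T.R.: Delaunay-based derivative-free optimization via global surrogates, part II: convex constraints. *J. Glob. Optim.* **66** (2016)
6. Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Glob. Optim.* **24**, 163–185 (2002)
7. Brönnimann, H., Goodrich, M.T.: Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* **14**, 463–479 (1995)
8. d'Aspremont, A., Guzmán, C., Jaggi, M.: Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.* **28**, 2384–2405 (2018)
9. de Klerk, E., den Hertog, D., Elabwabi, G.: On the complexity of optimization over the standard simplex. *Eur. J. Oper. Res.* **191**, 773–785 (2008)
10. de Klerk, E., Laurent, M., Parrilo, P.A.: A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theor. Comput. Sci.* **361**, 210–225 (2006)
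11. Haussler, D., Welzl, E.: ε-nets and simplex range queries. *Discrete Comput. Geom.* **2**, 127–151 (1987)
12. Hough, M., Roberts, L.: Model-based derivative-free methods for convex-constrained optimization. *SIAM J. Optim.* **32**, 2552–2579 (2022)
13. Jaggi, M.: Revisiting Frank–Wolfe: projection-free sparse convex optimization. In: *Proceedings of the 30th International Conference on Machine Learning*, pp. 427–435 (2013)
14. Komlós, J., Pach, J., Woeginger, G.: Almost tight bounds for ε-nets. *Discrete Comput. Geom.* **7**, 163–173 (1992)
15. Krieg, D.: Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642 (2026)
16. Le Digabel, S., Wild, S.M.: A taxonomy of constraints in black-box simulation-based optimization. *Optim. Eng.* **25**, 1125–1143 (2024)
17. Nemirovski, A.S., Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983)
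18. Nesterov, Y.: Smooth minimization of non-smooth functions. *Math. Program.* **103**, 127–152 (2005)
19. Novak, E.: *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics, vol. 1349. Springer, Berlin (1988)
20. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, Palaiseau (1981)
21. Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
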